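# Implicit Bias of Accelerated Frank-Wolfe over Graph-structured Support Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study which minimizer the accelerated Frank-Wolfe (FW) method of Zhou and Sun selects when its convex program has many. We prove that the method is biased toward minimizers of large norm. It converges to an exactly structured minimizer whenever $\gamma+\beta/L<1$, where $\gamma$ measures the spread of the solution set around that minimizer, $\beta$ is the smoothness constant, and $L$ is the parameter of the method. The threshold is sharp. For linear sensing with some slack in the model $\mathbb M$, the convex program has a continuum of solutions and standard FW stays bounded away from the signal. The accelerated method, with the same oracle and step size $2/(t+2)$, recovers the signal from $\mathcal O((s+\log|\mathbb M|)/\varepsilon^2)$ Gaussian measurements. Its estimation error is $\mathcal O(t^{-2+\varepsilon})$, its primal error is $\mathcal O(t^{-6+2\varepsilon})$, and the exponents 2 and 6 cannot be increased.

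## 1 Introduction

We consider the graph-structured convex optimization (GSCO) problem
$$\min_{x\in\mathcal D} f(x),\qquad \mathcal D=\operatorname{conv}\{v\in\mathbb R^d:\|v\|=C,\ \operatorname{supp}(v)\subseteq S\text{ for some }S\in\mathbb M\},\tag{1}$$
where $f$ is smooth and convex and $\mathbb M$ is a family of supports, such as the small connected subgraphs of a graph. We call the vectors $v$ in (1) *atoms*. Applications usually ask for an atom, and (1) is the convex relaxation of that request.

Zhou and Sun (2022) solve (1) with a *dual maximization oracle* (DMO). Their method DMO-FW queries the oracle at $-\nabla f(x_t)$. Their method DMO-AccFW, which builds on Garber and Wolf (2021), queries it at $x_t-\nabla f(x_t)/(L\eta_t)$. For the latter they prove a primal error of $\mathcal O(e^{4L/\mu}/t^2)$, assuming an exact oracle, $\mu$-quadratic growth, and that every minimizer has norm $C$.

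A convex subset of a sphere is a single point, so the last assumption forces a unique minimizer. This often fails in linear sensing, their main application. If the model has any slack, an underdetermined instance generically has a continuum of minimizers (Theorem 4.2). No bound on the primal error can then imply recovery. This leads to the question

*When the GSCO problem has many minimizers, which one does DMO-AccFW select?*

**Our contributions.** The modified query was introduced to gain speed. We show that it also changes the limit, so that the method recovers signals which its own convex program does not identify.

- For every smooth convex $f$, DMO-AccFW is biased toward minimizers of large norm. It converges to a minimizing atom whenever $\gamma+\beta/L<1$, with no growth condition (Theorem 3.2). It can fail whenever $\gamma+\beta/L>1$ (Theorem 3.4).
- In sensing with slack, every FW-type method that only queries gradients misses the signal (Theorem 4.2).
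- Under a restricted eigenvalue condition, DMO-AccFW recovers the signal with primal error $\mathcal O(t^{-4})$ and a polynomial constant. With slack, the rate improves to nearly $t^{-6}$, and it is never $o(t^{-6})$ outside a trivial case (Theorem 4.4).

### 1.1 Related work

**Nearest extreme point oracles.** The bounds of Garber and Wolf (2021) for the step size $2/(t+2)$ depend on the diameter of a set of extreme points whose hull contains all minimizers. They are $o(1/t)$ only when this diameter is zero. With a constant step, related methods converge linearly under quadratic growth, provided the oracle competes with every minimizer (Allen-Zhu et al., 2017; Garber, 2026). These analyses do not distinguish one minimizer from another. Standard FW with step $2/(t+2)$ attains $\mathcal O(t^{-2})$ in several settings (Wirth et al., 2023), but its iterates need not converge (Bolte et al., 2022).

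**Connections with other methods.** Selecting a minimizer by a vanishing convex penalty is classical; see Giang-Tran et al. (2023) for an FW version. The penalty implicit in DMO-AccFW is concave, as in $\ell_1-\ell_2$ minimization (Yin et al., 2015). Our analysis of the rescaled residual follows the idea behind the fast rate of herding (Bach et al., 2012).

**Structured sparse recovery.** Model-based hard thresholding recovers structured signals at a linear rate from $\mathcal O(s+\log|\mathbb M|)$ measurements (Baraniuk et al., 2010; Hegde et al., 2015). We do not improve on those nonconvex methods. Our point is that an unmodified solver for (1) attains the same sample size although (1) does not. Weaknesses of such convex hulls were observed for the $k$-support norm by Richard et al. (2014).

## 2 Preliminaries

This section fixes the oracle and the algorithm. Proofs of all statements appear in Appendix A.

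**Notations and setup.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $z_S$ for $z$ with its entries outside $S$ set to zero. The solution set of (1) is $\mathcal X^*$, and the primal error is $h(x)=f(x)-\min_{\mathcal D}f$. Let $s=\max_{S\in\mathbb M}|S|$. The *deficit* of $x\in\mathcal D$ is
$$\sigma(x)=C^2-\|x\|^2 .$$
If $x=\mathbb EV$ for a random atom $V$, then $\sigma(x)=\mathbb E\|V-x\|^2$. Hence $\sigma$ vanishes exactly at the atoms.

**Dual maximization oracle.** As is usual for graph models, the oracle may answer in a larger model than the one it competes with. Fix $\mathbb M_0\subseteq\mathbb M$ covering $[d]$, and let $\mathcal D_0$ be the hull of its atoms.

**Definition 2.1 (DMO).** Given $z$, a $\delta$-DMO returns $S\in\mathbb M$ with $\|z_S\|\ge\delta\max_{S'\in\mathbb M_0}\|z_{S'}\|$, and the atom $v(z)=Cz_S/\|z_S\|$ (any atom if $z=0$). It is *exact* if $\delta=1$ and $\mathbb M_0=\mathbb M$.

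By the Cauchy-Schwarz inequality,
$$\langle z,v(z)\rangle\ge\langle z,x'\rangle\qquad\text{for all }x'\in\delta\mathcal D_0.\tag{2}$$

Let $\mathbb M(\mathbb G,r,g)$ consist of the sets of at most $r$ vertices that induce at most $g$ components of the graph $\mathbb G$, where $g\le r$. For this model, a known approximation algorithm makes $\delta=1$ tractable.

**Lemma 2.2.** There is an absolute constant $\alpha$ such that a $1$-DMO for $\mathbb M_0=\mathbb M(\mathbb G,r,g)$ and $\mathbb M=\mathbb M(\mathbb G,2\alpha r,2\alpha g)$ finds its set in polynomial time on rational queries.

**FW-type algorithm.** Given $L>0$ and $x_0\in\mathcal D$, DMO-AccFW iterates
$$z_t=x_t-\frac{\nabla f(x_t)}{L\eta_t},\qquad v_t=v(z_t),\qquad x_{t+1}=x_t+\eta_t(v_t-x_t),\qquad \eta_t=\frac2{t+2}.$$
This is Option I of Zhou and Sun, with the sign convention of their proofs. With $W_t=t(t+1)/2$, we have
$$W_tx_t=\sum_{i<t}(i+1)v_i\qquad(t\ge1).\tag{3}$$

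## 3 Selection of a minimizer

The vector $-L\eta_tz_t$ is the gradient of $f+\frac{L\eta_t}2\sigma$ at $x_t$. Thus DMO-AccFW takes FW steps on $f$ plus a vanishing concave penalty. Each step gains $\mathcal O(\eta_t^2)$ from this penalty, which is the same order as its discretization error. This section determines when the penalty prevails.

### 3.1 Bias toward large norm

**Definition 3.1 (Spread).** For $x^*\in\mathcal X^*$, let $\gamma(x^*)$ be the least $\gamma\ge0$, or $\infty$ if there is none, such that
$$\|x-x^*\|^2\le\gamma\,(\sigma(x)+\sigma(x^*))\qquad\text{for all }x\in\mathcal X^*.$$

If $x^*$ is an atom, this says that $\mathcal X^*$ lies in the ball of radius $\gamma C/(1+\gamma)$ that touches the sphere $\|x\|=C$ from inside at $x^*$.

**Theorem 3.2 (Implicit bias of DMO-AccFW).** Let $f$ be convex and $\beta$-smooth, with $b=\beta/L<1$. Suppose that $\mathcal X_0=\mathcal X^*\cap\delta\mathcal D_0$ is nonempty, as it always is for an exact DMO. Then every cluster point of $(x_t)$ lies in $\mathcal X^*$, and:

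(a) Some cluster point $\bar x$ satisfies $2\langle\bar x,x'-\bar x\rangle\le b\,\sigma(\bar x)$ for all $x'\in\mathcal X_0$.

(b) If $x^*\in\mathcal X_0$ and $\Delta=1-b-\gamma(x^*)>0$, then
$$\limsup_{t\to\infty}\sigma(x_t)\le\frac{4\sigma(x^*)}\Delta,\qquad \limsup_{t\to\infty}\|x_t-x^*\|^2\le\frac{5\gamma(x^*)\sigma(x^*)}\Delta .$$
In particular, if $x^*$ is an atom, then $x_t\to x^*$ from every starting point.

**Remark 3.3.** For an exact DMO, part (a) says that $\bar x$ is approximately stationary for maximizing $\|x\|^2$ over $\mathcal X^*$. Gradient descent on least squares, started at zero, has the opposite bias. The proof uses only (2), compactness and the common norm of the atoms, so it also applies to the nuclear norm ball and the spectrahedron.

### 3.2 Adversarial examples

**Theorem 3.4 (The threshold is sharp).** Let $b\in(0,1]$ and $\gamma>1-b$. There are a model $\mathbb M$, a radius $C$, a $b$-smooth convex quadratic $f$ and a point $x_0\in\mathcal D$ with the following properties. The set $\mathcal X^*$ contains exactly one atom $x^*$, and $\gamma(x^*)=\gamma$. Yet DMO-AccFW with $L=1$ and an exact DMO converges to a different minimizer.

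In these examples the oracle cycles through atoms whose average is optimal. The oscillation of the gradient is just large enough that $x^*$ is never returned.

## 4 Convergence rates for linear sensing

In this section $\delta=1$, the signal $x^*$ is an atom of $\mathbb M_0$, and
$$f(x)=\tfrac12\|Ax-y\|^2,\qquad y=Ax^*,\qquad 0\ne A\in\mathbb R^{n\times d}.$$
We first show that gradient queries fail, then analyze DMO-AccFW, and finally specialize to Gaussian matrices.

### 4.1 Failure of gradient queries

**Definition 4.1 (Slack).** The signal $x^*$ is *$k$-loose* if $[d]$ is covered by $k$ members of $\mathbb M_0$, each containing $\operatorname{supp}(x^*)$.

In the subgraph model, overestimating both $r$ and $g$ by one already makes $x^*$ $d$-loose. Let $\Pi$ be the orthogonal projection onto $(x^*)^\perp$, let $A_S$ consist of the columns of $A$ in $S$, and set
$$\nu=\min\{\|\Pi A^\top\lambda\|:\lambda\in\operatorname{range}(A),\ \|\lambda\|=1\},\qquad \beta_1=\max_{S\in\mathbb M}\|A_S\|^2.$$
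Then $\nu>0$ exactly when $x^*$ is outside the row space of $A$. This is the generic case for $n<d$.

**Theorem 4.2.** Let $x^*$ be $k$-loose and $\nu>0$.

(a) The set $\mathcal X^*$ meets the interior of $\mathcal D$, so it has dimension $d-\operatorname{rank}A$.

(b) If $x$ is a convex combination of atoms $v(z)$ with $z\neq0$ in the row space of $A$, then $\|x-x^*\|\ge C\nu^2/(8k\beta_1)$.

All gradients lie in the row space. So part (b) covers DMO-FW with any step sizes, and its away-step and fully corrective variants, when they start at such an atom and stop at a zero gradient.

### 4.2 Convergence rate of DMO-AccFW

Let $\|\cdot\|_{\mathbb M}$ be the norm whose unit ball is the hull of the unit vectors supported in sets $S\cup S'$ with $S,S'\in\mathbb M$. Then $\|e\|\le\|e\|_{\mathbb M}$, with equality when $e$ is a difference of two atoms. We assume that, for all $e\in\mathbb R^d$,
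$$\|Ae\|^2\le\frac L4\|e\|_{\mathbb M}^2,\qquad \|e\|^2\le\rho^2\|e\|_{\mathbb M}^2+\frac{\|Ae\|^2}\mu.\tag{4}$$
The second inequality is a restricted eigenvalue condition in the form used by Raskutti et al. (2010). On $\ker A$ it is the width property of Kashin and Temlyakov (2007).

**Remark 4.3.** This condition controls the spread, even for noisy $y$. Any two minimizers satisfy $Ax=Ax'$. Writing $x=\mathbb EV$ and $x'=\mathbb EV'$ with independent random atoms gives
$$\|x-x'\|^2\le\rho^2\,\mathbb E\|V-V'\|^2=\rho^2\big(\sigma(x)+\sigma(x')+\|x-x'\|^2\big).$$
So $\gamma\le\rho^2/(1-\rho^2)$ at every minimizer if $\rho<1$. With an exact DMO, Theorem 3.2(b) therefore applies for large $L$ as soon as $\rho^2<1/2$.

For smaller $\rho$ we obtain rates.

**Theorem 4.4 (Rates of DMO-AccFW).** Assume (4) with $0<\rho\le1/26$, and let $\kappa=L/\mu$.

(a) For all $t\ge1$, with absolute implied constants,
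$$h(x_t)=\mathcal O\!\left(\frac{LC^2\kappa^3}{t^4}\right),\qquad \|x_t-x^*\|=\mathcal O\!\left(\frac{C\kappa^{3/2}}{t^{3/2}}\right).$$

(b) If $x^*$ is $k$-loose and $\nu>0$, then, with constants depending on the instance,
$$h(x_t)=\mathcal O(t^{-6+26\rho}),\qquad \|x_t-x^*\|=\mathcal O(t^{-2+13\rho}).$$

(c) Suppose that $v_i\ne x^*$ for some $i$. Then $\liminf t^2\|x_t-x^*\|>0$. Under the hypotheses of (b), also $\limsup t^6h(x_t)>0$.

**Remark 4.5.** Suppose instead that $x^*$ is the only minimizer and quadratic growth holds, as Zhou and Sun assume. Then (a) and (c) show that $h(x_t)$ has order exactly $t^{-4}$, unless every $v_i$ equals $x^*$. Thus, for $\rho<1/26$, the primal error decays strictly faster in the ill-posed setting of (b).

### 4.3 Case study: Gaussian sensing on graphs

**Corollary 4.6.** There is an absolute constant $K$ such that the following holds. Fix $\varepsilon\in(0,1/2]$ and a $k$-loose signal $x^*$. Let $A$ have independent $\mathcal N(0,1/n)$ entries, where
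$$K(s+\log|\mathbb M|)/\varepsilon^2\le n\le d/36 .$$
With probability at least $1-4e^{-n/32}$:

- every point $x$ as in Theorem 4.2(b) has $\|x-x^*\|\ge Cd/(72kn)$;
- DMO-AccFW with $L=\|A\|^2$, or with any $L\ge9$, satisfies $\|x_t-x^*\|=\mathcal O(t^{-2+\varepsilon})$ and $h(x_t)=\mathcal O(t^{-6+2\varepsilon})$.

For example, let $\mathbb G$ be connected with bounded degree, such as an image grid, and let $\operatorname{supp}(x^*)\in\mathbb M(\mathbb G,r,g)$. Apply Lemma 2.2 to $\mathbb M_0=\mathbb M(\mathbb G,2r,g+1)$. Cutting an Euler tour of a spanning tree into walks of at most $r$ vertices shows that $x^*$ is $k$-loose with $k\le3d/r$. Moreover, $s+\log|\mathbb M|=\mathcal O(r+g\log d)$ (Hegde et al., 2015).

If $g\log d=\mathcal O(r)$ and $d/r$ is large enough, then DMO-AccFW recovers $x^*$ from $n=\mathcal O(r)$ measurements. On the same data and with the same oracle, the error of DMO-FW never falls below $Cr/(216n)=\Omega(\|x^*\|)$.

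## 5 Discussion and Conclusion

DMO-FW and DMO-AccFW solve the same convex program but behave differently as estimators. The accelerated query acts as a concave penalty that selects the structured minimizer below a sharp threshold. In sensing, this gives exact recovery and rates far beyond $t^{-2}$.

Our rates concern noiseless data with $C=\|x^*\|$ known and $\delta=1$. They do not cover the experiments of Zhou and Sun, which use an approximate head projection with $L=1$, and we report no experiments of our own. We leave open the boundary case $\gamma+\beta/L=1$, and whether the loss of order $\rho$ in the exponents of Theorem 4.4(b) is necessary.

## References

- Allen-Zhu, Z., Hazan, E., Hu, W., and Li, Y. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.
- Bach, F., Lacoste-Julien, S., and Obozinski, G. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.
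- Baraniuk, R., Cevher, V., Duarte, M., and Hegde, C. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.
- Bolte, J., Combettes, C., and Pauwels, E. The iterates of the Frank-Wolfe algorithm may not converge. arXiv:2202.08711, 2022.
- Garber, D. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.
- Garber, D. and Wolf, N. Frank-Wolfe with a nearest extreme point oracle. *COLT*, 2021.
- Giang-Tran, K.-H., Ho-Nguyen, N., and Lee, D. A projection-free method for solving convex bilevel optimization problems. arXiv preprint, 2023.
- Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- Hegde, C., Indyk, P., and Schmidt, L. A nearly-linear time framework for graph-structured sparsity. *ICML*, 2015.
- Johnson, D., Minkoff, M., and Phillips, S. The prize collecting Steiner tree problem: theory and practice. *SODA*, 2000.
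- Kashin, B. and Temlyakov, V. A remark on compressed sensing. *Mathematical Notes*, 2007.
- Raskutti, G., Wainwright, M., and Yu, B. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.
- Richard, E., Obozinski, G., and Vert, J.-P. Tight convex relaxations for sparse matrix factorization. *NeurIPS*, 2014.
- Wirth, E., Kerdreux, T., and Pokutta, S. Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.
- Yin, P., Lou, Y., He, Q., and Xin, J. Minimization of $\ell_{1-2}$ for compressed sensing. *SIAM J. Sci. Comput.*, 2015.
- Zhou, B. and Sun, Y. Approximate Frank-Wolfe algorithms over graph-structured support sets. *ICML*, 2022. arXiv:2107.00472.

## A Proofs

### A.1 Proof of Lemma 2.2

The quota problem takes nonnegative edge costs, vertex prizes, a root and a number $Q$. It asks for a cheapest rooted tree with total prize at least $Q$. It has a polynomial-time $\alpha$-approximation for an absolute constant $\alpha$ (Johnson et al., 2000).

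Give the edges of $\mathbb G$ cost 1, and join a new root to every vertex at cost $r/g\ge1$. Use the prizes $z_i^2$, scaled to integers. Every member of $\mathbb M_0$ is spanned by a rooted tree of cost at most $2r$. Conversely, the non-root vertices of a rooted tree of cost at most $2\alpha r$ form a member of $\mathbb M$.

Call $Q$ good if the algorithm returns a tree of cost at most $2\alpha r$, and let $Q^*$ be the largest prize of a member of $\mathbb M_0$. Every $Q\le Q^*$ is good, and no $Q$ above the total prize is good. Bisection finds a good integer $Q$ such that $Q+1$ is not good. Then $Q\ge Q^*$, and its tree gives the required set. ∎

### A.2 Proof of Theorem 3.2

Fix $x'\in\mathcal X_0$. By (2) and $\|v_t\|=C$,
$$\langle\nabla f(x_t),v_t-x'\rangle\le L\eta_t\langle x_t,v_t-x'\rangle=\frac{L\eta_t}2\big(\|x_t-x'\|^2+\sigma(x')-\|v_t-x_t\|^2\big).$$
Smoothness and convexity then give
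$$h(x_{t+1})\le(1-\eta_t)h(x_t)+\frac{L\eta_t^2}2\big(\|x_t-x'\|^2+\sigma(x')-(1-b)\|v_t-x_t\|^2\big).\tag{5}$$
This is the one-step bound of Garber and Wolf and of Zhou and Sun, with an additional negative term. That term pays for the growth of the deficit, because
$$\sigma(x_{t+1})=(1-\eta_t)\sigma(x_t)+\eta_t(1-\eta_t)\|v_t-x_t\|^2.\tag{6}$$

Define $F_t=(t+1)h(x_t)/L$ and $\Psi_t=F_t+(1-b)\sigma(x_t)\ge0$. Multiply (5) by $(t+2)/L$, use $t/(t+1)\le1-\eta_t/2$, and add $1-b$ times (6). This yields
$$\Psi_{t+1}\le\Psi_t-\eta_t\Big(\tfrac12F_t+(1-b)\sigma(x_t)-\|x_t-x'\|^2-\sigma(x')\Big).\tag{7}$$
Since $\|x_t-x'\|^2+\sigma(x')\le4C^2$, we have $\Psi_{t+1}\le(1-\eta_t/2)\Psi_t+4C^2\eta_t$. So $\Psi_t$ is bounded, $h(x_t)\to0$, and all cluster points lie in $\mathcal X^*$.

**(a)** Expanding the squares gives
$$(1-b)\sigma(x)-\|x-x'\|^2-\sigma(x')=2\langle x,x'-x\rangle-b\sigma(x).$$
Let $G(x)$ be the maximum of this expression over $x'\in\mathcal X_0$. It is continuous. As (7) holds for every $x'$, we get $\sum_{t<T}\eta_tG(x_t)\le\Psi_0$ for all $T$. Since $\sum\eta_t=\infty$, it follows that $\liminf G(x_t)\le0$. By compactness, $G(\bar x)\le0$ at some cluster point.

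**(b)** Write $\gamma=\gamma(x^*)<1$ and $\sigma^*=\sigma(x^*)$. All cluster points lie in $\mathcal X^*$, so
$$\|x_t-x^*\|^2\le\gamma(\sigma(x_t)+\sigma^*)+\epsilon_t\quad\text{with }\epsilon_t\to0.\tag{8}$$
Let $a=\Delta/(2(1-b))\le1/2$. Then $\frac12F_t+\Delta\sigma(x_t)\ge a\Psi_t$. Substituting (8) into (7) with $x'=x^*$ gives
$$\Psi_{t+1}\le(1-a\eta_t)\Psi_t+\eta_t(2\sigma^*+\epsilon_t).$$
Hence $\limsup\Psi_t\le2\sigma^*/a$, which gives the first bound. The second follows from (8) and $\Delta\le1$. ∎

### A.3 Proof of Theorem 3.4

Since $\gamma>1-b\ge0$, we can fix $b'\in(0,b)$ and an integer $m\ge2$ such that
$$\omega:=\gamma\left(1-\tfrac1m\right)-\tfrac1m>0,\qquad \omega-1+b'\left(1-\tfrac1m\right)>0.\tag{9}$$
Three large parameters $t_0,D,\Lambda$ will be chosen in this order.

**Step 1: the instance.** Use coordinates $j^+,j^-$ for $0\le j\le m+1$. Put $\ell_0=\omega$, $\ell_1=\dots=\ell_m=1$ and $\ell_{m+1}=D$. Let $c$ have entries $c_{j^\pm}=\sqrt{\ell_j/2}$. Let $a_j$ be the unit vector with entries $\pm1/\sqrt2$ at $j^\pm$.

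Let $S_0$ consist of all minus coordinates. For $1\le j\le m+1$, obtain $S_j$ from $S_0$ by replacing $0^-,j^-$ with $0^+,j^+$. Take $\mathbb M=\{S_0,\dots,S_{m+1}\}$ and $C^2=\sum_j\ell_j/2$. The vectors $w_j=c_{S_j}$ are atoms. With $x^*=w_0$,
$$w_j-x^*=\sqrt\omega\,a_0+\sqrt{\ell_j}\,a_j\qquad(1\le j\le m+1).$$

Let $\pi_j\in\mathbb R^m$ be the $j$th standard basis vector minus $\mathbf 1/m$. Set $j(i)=1+(i\bmod m)$ and
$$\xi=\frac1{W_{t_0}}\sum_{i<t_0}(i+1)\pi_{j(i)},\qquad B=\sum_{j=1}^m\pi_ja_j^\top+\frac{\xi a_{m+1}^\top}{\sqrt D}.$$
Then $B(w_j-x^*)=\pi_j$ for $1\le j\le m$, $B(w_{m+1}-x^*)=\xi$, and $\|B\|^2\le1+1/D$.

Let $\tau=2/(2t_0+3)$. Obtain $\tilde c$ from $c$ by lowering the entry at $(m+1)^+$ to $\sqrt{D/2-2\tau D/\Lambda}$. Define
$$f(x)=\frac{b'}2\|B(x-x^*)\|^2-\Lambda\langle\tilde c,x\rangle,\qquad x_0=w_{m+1}.$$
For large $D$, this function is $b$-smooth.

**Step 2: the solution set.** Every atom $v$ has $\langle\tilde c,v\rangle\le C^2$, with equality exactly at $w_0,\dots,w_m$. A convex combination $x$ of these has $B(x-x^*)=0$ exactly when $w_1,\dots,w_m$ have equal weights. So $\mathcal X^*$ is the segment from $x^*$ to $\bar w=\frac1m\sum_{j=1}^mw_j$. At $x=x^*+r(\bar w-x^*)$ with $0<r\le1$,
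$$\|x-x^*\|^2=r^2\left(\omega+\tfrac1m\right),\qquad \sigma(x)=r(\omega+1)-r^2\left(\omega+\tfrac1m\right)>0 .$$
Thus $x^*$ is the only minimizing atom. The ratio of the two quantities is largest at $r=1$, so $\gamma(x^*)=(\omega+1/m)/(1-1/m)=\gamma$.

**Step 3: a reference trajectory.** Let $j_t=m+1$ for $t<t_0$, and $j_t=j(t)$ for $t\ge t_0$. Set $\bar x_0=x_0$ and $\bar x_{t+1}=\bar x_t+\eta_t(w_{j_t}-\bar x_t)$. By (3), $\bar x_t\to\bar w$. Write
$$\bar x_t=\sum_{j=1}^{m+1}p_{t,j}w_j,\qquad \lambda_t=B(\bar x_t-x^*)/\eta_t,\qquad \bar q_t=\bar x_t-b'B^\top\lambda_t,$$
where the $p_{t,j}$ are the convex weights. Define scores
$$\phi_t(j)=\langle\bar q_t,w_j-x^*\rangle-\mathbf 1_{\{j=m+1\}}\,\tau D/\eta_t .$$
Then $\phi_t(0)=0$. Using $\langle x^*,w_j-x^*\rangle=-(\omega+\ell_j)/2$ and $\lambda_t\perp\mathbf 1$, we find
$$\phi_t(j)=\tfrac{\omega-1}2+p_{t,j}-b'\lambda_{t,j}\qquad(1\le j\le m),$$
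$$\phi_t(m+1)=\tfrac\omega2-b'\langle\lambda_t,\xi\rangle+D\left(p_{t,m+1}-\tfrac12-\tau/\eta_t\right).$$
We claim that $j_t$ has the largest score, by a positive margin independent of $t$.

For $t\ge t_0$, the choice of $\xi$ gives $W_t\eta_t\lambda_t=\sum_{i<t}(i+1)\pi_{j(i)}$. Let $j=j(t+l)$ with $0\le l<m$. Summing an arithmetic progression gives
$$\sum_{i<t,\ j(i)=j}(i+1)=\frac{(t+l+1)(t+l+1-m)}{2m}+\mathcal O(1).$$
Subtract $W_t/m$ and divide by $W_t\eta_t=t+\mathcal O(1)$ to obtain
$$\lambda_{t,j}=\frac{2l+1-m}{2m}+\mathcal O(1/t),$$
with constants depending only on $m$. The weights $p_{t,1},\dots,p_{t,m}$ differ by at most $t/W_t$, since the turns of any two indices alternate. By (9), for large $t_0$ and all $t\ge t_0$, the index with $l=0$ therefore beats the other indices in $\{0,\dots,m\}$ by a fixed margin.

The coefficient of $D$ in $\phi_t(m+1)$ is at least $1/(4t_0+6)$ for $t<t_0$, and at most $-1/(4t_0+6)$ for $t\ge t_0$. All other terms in the scores are bounded independently of $t$ and $D$. Taking $D$ large proves the claim.

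**Step 4: the algorithm follows the reference.** From here on, implied constants do not depend on $t$ or $\Lambda$. The actual query is
$$z_t=q_t+\frac\Lambda{\eta_t}\tilde c,\qquad q_t=x_t-\frac{b'}{\eta_t}B^\top B(x_t-x^*).$$
Let $Q=1+\sup_t\|\bar q_t\|<\infty$. We show by induction, for large $\Lambda$, that $\|q_t\|\le Q$ and that the oracle returns $S_{j_t}$.

Suppose this holds for all $i<t$. Normalizing $(z_i)_{S_{j_i}}$ gives $\|v_i-w_{j_i}\|=\mathcal O(\eta_i/\Lambda)$. For $i<t_0$, this uses $\|\tilde c-c\|=\mathcal O(1/\Lambda)$ and $\eta_i\ge\eta_{t_0}$. By (3), $\|x_t-\bar x_t\|=\mathcal O(\eta_t/\Lambda)$. Hence $\|q_t-\bar q_t\|=\mathcal O(1/\Lambda)$, and $\|q_t\|\le Q$. Finally,
$$\frac{\eta_t}{2\Lambda}\|(z_t)_{S_j}\|^2=\frac{\Lambda}{2\eta_t}\|\tilde c_{S_j}\|^2+\langle q_t,\tilde c_{S_j}\rangle+\frac{\eta_t}{2\Lambda}\|(q_t)_{S_j}\|^2=\frac{\Lambda C^2}{2\eta_t}+\langle\bar q_t,x^*\rangle+\phi_t(j)+\mathcal O(1/\Lambda).$$
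By the margin in Step 3, the unique maximizer is $j_t$. This completes the induction, and $x_t\to\bar w\ne x^*$. ∎

### A.4 Proof of Theorem 4.2

The following lemma drives both the failure of DMO-FW and the extra speed of DMO-AccFW. Let $T=\operatorname{supp}(x^*)$, and let $S_1,\dots,S_k$ be as in Definition 4.1.

**Lemma A.1.** Let $x^*$ be $k$-loose. If a $1$-DMO returns $S$ and $v$ on $z\ne0$, then
$$\|\Pi z\|\le2\sqrt k\,\|z_S\|\,\|v-x^*\|/C .$$

*Proof.* Some $S_j$ has $\|z_{S_j}\|^2\ge\|z_T\|^2+\|z_{T^c}\|^2/k$, and $\|z_S\|\ge\|z_{S_j}\|$. Hence
$$\|z_{T^c}\|^2\le k\big(\|z_{S\setminus T}\|^2-\|z_{T\setminus S}\|^2\big),$$
and so $\|z-z_S\|^2\le\|z_{T\setminus S}\|^2+\|z_{T^c}\|^2\le k\|z_{S\setminus T}\|^2$. Put $a=\|z_S\|/C$. Then $z_S=av$ and $\|z_{S\setminus T}\|\le a\|v-x^*\|$. Therefore
$$\|\Pi z\|\le\|z-ax^*\|\le\|z-z_S\|+a\|v-x^*\|\le(\sqrt k+1)\,a\|v-x^*\|.\qquad∎$$

**(a)** We have $\mathcal X^*=\mathcal D\cap(x^*+\ker A)$, and $\mathcal D$ has nonempty interior. Suppose the affine space misses this interior. Separation gives a nonzero $z$ in the row space of $A$ such that $x^*$ maximizes $\langle z,\cdot\rangle$ over $\mathcal D$. Then
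$$C\|z_{S_j}\|\le\langle z,x^*\rangle\le C\|z_T\|\quad\text{for every }j.$$
The sets $S_j$ contain $T$ and cover $[d]$, so $z_{T^c}=0$ and equality holds in Cauchy-Schwarz. Thus $z$ is a multiple of $x^*$, contradicting $\nu>0$.

**(b)** Write $z=A^\top\lambda$ with $\lambda\in\operatorname{range}(A)$. Then $\|\Pi z\|\ge\nu\|\lambda\|$ and $\|z_S\|\le\sqrt{\beta_1}\|\lambda\|$. By Lemma A.1,
$$\langle x^*,x^*-v(z)\rangle=\tfrac12\|v(z)-x^*\|^2\ge\frac{C^2\nu^2}{8k\beta_1}.$$
This linear inequality passes to convex combinations, and $\langle x^*,x^*-x\rangle\le C\|x-x^*\|$. ∎

### A.5 Proof of Theorem 4.4

Write $e_t=x_t-x^*$ and $u_t=v_t-x^*$. Define
$$R_t=\frac{W_t^2\|Ae_t\|^2}L,\qquad E_t=(t+1)\|e_t\|,\qquad H_t=(t+1)\|u_t\|,\qquad N_t=\sum_{i<t}H_i .$$
For $t\ge1$, we have $h(x_t)=LR_t/(2W_t^2)$. Also, (3) and (4) give
$$\|e_t\|\le\|e_t\|_{\mathbb M}\le\frac{N_t}{W_t}\le2C,\qquad E_t^2\le\frac4{t^2}\big(\rho^2N_t^2+\kappa R_t\big).\tag{10}$$
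Applying (4) to a basis vector shows that $\kappa\ge3$.

**One step.** By (2) and $\|v_t\|=\|x^*\|$, we have $\|u_t\|^2\le2\langle u_t,z_t-x^*\rangle$. Equivalently,
$$2\langle Au_t,Ae_t\rangle\le L\eta_t\big(2\langle u_t,e_t\rangle-\|u_t\|^2\big).$$
Let $t\ge6$, so that $\eta_t\le1/4$. Expanding $e_{t+1}=(1-\eta_t)e_t+\eta_tu_t$ and using $\|Au_t\|^2\le L\|u_t\|^2/4$ gives
$$\|Ae_{t+1}\|^2\le(1-\eta_t)^2\|Ae_t\|^2+L\eta_t^2\big(2\|u_t\|\|e_t\|-\tfrac12\|u_t\|^2\big).$$
Now apply $2\|u_t\|\|e_t\|\le4\|e_t\|^2+\|u_t\|^2/4$ and multiply by $W_{t+1}^2/L$:
$$R_{t+1}\le R_t+4E_t^2-\tfrac14H_t^2.\tag{11}$$
By (10), the following holds with $c=0$:
$$R_{t+1}\le\Big(1-c+\frac{17\kappa}{t^2}\Big)R_t+\frac{17\rho^2N_t^2}{t^2}-\frac{H_t^2}8.\tag{12}$$

**A potential.** Fix $\theta\in[13\rho,1/2]$, and set $M_t=\theta N_t^2/(8t)$ and $\Phi_t=R_t+M_t$. Cauchy-Schwarz gives $(N_t+H_t)^2\le(t+\theta)(N_t^2/t+H_t^2/\theta)$. Hence, for $t\ge6$,
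$$M_{t+1}\le\frac{t+\theta}{t+1}M_t+\frac{H_t^2}8,\qquad \frac{17\rho^2N_t^2}{t^2}\le\frac{136\,\theta}{169\,t}M_t\le\frac\theta{t+1}M_t .$$
So whenever (12) holds and $t\ge6$,
$$\Phi_{t+1}\le\Big(1-c+\frac{17\kappa}{t^2}\Big)R_t+\frac{t+2\theta}{t+1}M_t.\tag{13}$$

**(a)** Take $c=0$ and $\theta=1/2$. Then $\Phi_{t+1}\le(1+17\kappa/t^2)\Phi_t$. With $t_1=\lceil6\kappa\rceil$, this gives $\Phi_t\le e^3\Phi_{t_1}$ for $t\ge t_1$.

For $1\le t\le6$, (4) and (10) give $R_t\le C^2W_t^2$. For $t\ge6$, (11) gives $R_{t+1}\le R_t+16C^2(t+1)^2$. Together with $N_t\le2CW_t$, these show that $\Phi_t=\mathcal O(C^2t^3)$. Hence $\Phi_t=\mathcal O(C^2\kappa^3)$ for all $t\ge1$. The bound on $R_t$ gives the primal rate, and the bound on $M_t$ gives the estimation rate through (10).

**(b)** We have $z_t=x^*+e_t-A^\top Ae_t/(L\eta_t)$, which tends to $x^*$ by (a). For large $t$, Lemma A.1 therefore gives
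$$\Big\|\Pi e_t-\frac{\Pi A^\top Ae_t}{L\eta_t}\Big\|=\|\Pi z_t\|\le4\sqrt k\,\|u_t\|.\tag{14}$$
It follows that $\nu\|Ae_t\|/(L\eta_t)\le\|e_t\|+4\sqrt k\|u_t\|$. Multiply by $t+1$, use $(t+1)/\eta_t\ge W_t$, and square:
$$\nu^2R_t/L\le2E_t^2+32kH_t^2 .$$
Thus $H_t^2/8\ge cR_t-E_t^2/128$, where $c=\min\{1/2,\ \nu^2/(256kL)\}>0$. Use this for half of the last term in (11). By (10), inequality (12) holds with this $c$ for all large $t$.

Take $\theta=13\rho$. For large $t$, (13) gives $\Phi_{t+1}\le\big(1-\frac{1-2\theta}{t+1}\big)\Phi_t$. So $\Phi_t=\mathcal O(t^{2\theta-1})$, which implies $N_t=\mathcal O(t^\theta)$ and $\|e_t\|=\mathcal O(t^{\theta-2})$. Substituting into (12) gives
$$R_{t+1}\le(1-c/2)R_t+\mathcal O(t^{2\theta-2})$$
for large $t$. Hence $R_t=\mathcal O(t^{2\theta-2})$ and $h(x_t)=\mathcal O(t^{2\theta-6})$.

**(c)** By (3),
$$CW_t\|e_t\|\ge-W_t\langle x^*,e_t\rangle=\tfrac12\sum_{i<t}(i+1)\|u_i\|^2 .$$
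The right side is nondecreasing and eventually positive. This proves the first claim.

Now assume the hypotheses of (b), and suppose that $h(x_t)=o(t^{-6})$. Then $Ae_t=o(t^{-3})$, so
$$Au_t=\frac{Ae_{t+1}-(1-\eta_t)Ae_t}{\eta_t}=o(t^{-2}).$$
Since $\|u_t\|_{\mathbb M}=\|u_t\|$, (4) gives $u_t=o(t^{-2})$. Then (14) gives $\Pi e_t=o(t^{-2})$. Write $e_t=\Pi e_t+a_tx^*$. We have $a_tAx^*=Ae_t-A\Pi e_t=o(t^{-2})$, and $Ax^*\ne0$ by (4). Hence $e_t=o(t^{-2})$, contradicting the first claim. ∎

### A.6 Proof of Corollary 4.6

We use the standard consequence of Gaussian comparison (Gordon, 1988) and Gaussian concentration. Let $G$ be a standard Gaussian matrix with $N$ rows and $\mathcal T$ a set of unit vectors. Let $w(\mathcal T)=\mathbb E\sup_{e\in\mathcal T}\langle\zeta,e\rangle$ for a standard Gaussian vector $\zeta$. With probability at least $1-2\exp(-u^2/2)$,
$$\sqrt{N-1}-w(\mathcal T)-u\le\|Ge\|\le\sqrt N+w(\mathcal T)+u\qquad\text{for all }e\in\mathcal T.\tag{15}$$

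Put $\rho=\varepsilon/13$ and $\mathcal T=\{e:\|e\|=1,\ \|e\|_{\mathbb M}\le1/\rho\}$. By duality and Gaussian concentration,
$$w(\mathcal T)\le\rho^{-1}\,\mathbb E\max_{S,S'\in\mathbb M}\|\zeta_{S\cup S'}\|\le\rho^{-1}\big(\sqrt{2s}+2\sqrt{\log|\mathbb M|}\big).$$
Apply (15) to $\sqrt nA$ with $u=\sqrt n/4$. For $K$ large enough, this gives $1/2\le\|Ae\|\le3/2$ on $\mathcal T$. The set $\mathcal T$ contains every unit vector supported in some $S\cup S'$. So $\beta_1\le9/4$, and the first inequality of (4) holds for $L\ge9$. The second holds with $\mu=1/4$, since it is trivial for unit vectors outside $\mathcal T$.

In an orthonormal basis of $(x^*)^\perp$, the matrix $\sqrt n\,\Pi A^\top$ is standard Gaussian with $d-1$ rows. Apply (15) on the unit sphere of $\mathbb R^n$ with $u=\sqrt n$. Since $d\ge36n$,
$$\sqrt n\,\nu\ge\sqrt{d-2}-2\sqrt n\ge\sqrt d/2 .$$
In particular, $\|A\|^2\ge\nu^2\ge9$. The two events hold together with probability at least $1-4e^{-n/32}$, and the claims follow from Theorems 4.2(b) and 4.4(b). ∎
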